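# One more partial derivative than the rank: a threshold for logarithmic regret in block-coordinate online learning over networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block-coordinate methods let each agent of a network compute only $k$ of the $d$ partial derivatives of its loss in each round. This paper determines when this is compatible with logarithmic regret. The losses are exp-concave, have bounded gradients on a bounded convex set, and are chosen by an oblivious adversary. Messages between neighbours are unrestricted. If the gradients of each agent lie in an unknown subspace of dimension $r<d$, then $r+1$ partial derivatives per round give regret $O(\log T)$, with a leading coefficient independent of $d$. With $r$ partial derivatives, every algorithm suffers regret $\Omega(\sqrt T)$ on some least-squares problem of this kind. With independent Bernoulli masks, the same lower bound holds for a number of rounds exponential in $r$. The upper bound tolerates approximate low rank and needs no incoherence. For $k\ge 24r$, in an explicit high-dimensional range, it is minimax optimal up to a factor $O(\sqrt{\ln(ed/r)})$. The main tool reconstructs a stream of bounded vectors from $k\ge24r$ entries of each, with expected squared error at most a constant times the best rank-$r$ error plus a term independent of $T$.

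## 1 Introduction

In distributed online learning, the agents of a network make decisions against changing local losses and are judged by the average of all these losses. In high dimension, two operations are expensive: projecting onto the constraint set and evaluating the gradient. Online Frank-Wolfe methods avoid the first [1, 2]. Li et al. [3] also addressed the second, by letting each agent compute each partial derivative independently with a fixed probability. Their work raises a basic question. How many partial derivatives does an agent need in order to learn as well as it would with full gradients?

For Lipschitz convex losses, uniform sampling of $k$ coordinates multiplies the regret of a single agent by about $\sqrt{d/k}$, and adaptive sampling does not help in the worst case [4]. Much more is at stake for exp-concave losses, such as the squared and logistic losses on bounded sets. With full gradients, the online Newton step has regret $O(d\log T)$ [5], and $d$ can be replaced by the rank of the gradients [6]. Qiu, Zhang and Wan [7] recently obtained polylogarithmic regret over networks, building on [8]. They also use full gradients. Under limited feedback, logarithmic regret is known from $d+1$ function values per round [9], and fast rates are known against finitely many experts [10]. These results do not cover partial derivatives.

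We show that the answer depends on the rank $r$ of each agent's own gradients. The subspaces are unknown and may differ between agents, so together they may span $\mathbb R^d$. For bounded exp-concave problems with an oblivious adversary and unrestricted messages, the contributions are as follows.

- **A sharp threshold.** With $r+1$ partial derivatives, the regret has the same leading order as with full gradients (Theorems 2 and 4). With $r$, it can be of order $\sqrt T$ (Theorem 3). In particular, without a rank assumption, omitting one coordinate out of $d$ rules out logarithmic regret.
- **An exponential separation from Bernoulli masks.** With the masks of [3], the $\sqrt T$ lower bound persists for exponentially many rounds in $r$, however the observations are used (Theorem 3).
- **A robust and nearly optimal rate.** For $k\ge24r$ we bound the regret in terms of the gradient energy outside the subspaces. A lower bound matches it in a high-dimensional range, up to the square root of a logarithm (Theorems 2 and 4).

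The upper bounds rest on a result about online matrix completion (Theorem 1), which also applies to Frank-Wolfe methods (Corollary 1). The closest completion algorithms [11, 12] assume incoherence and occasionally read a whole vector. Gonen et al. [13] learn a subspace from a few coordinates of independent samples, up to additive error. The number $r+1$ appears in the identifiability of generic subspaces [14], and other obstructions to regression with missing attributes appear in [15]. Theorem 1 has a hard budget in every round and assumes neither incoherence, independence nor genericity.

Cost is measured in partial derivatives. Our sampling rules also use arithmetic polynomial in $d$, and the logarithmic bound uses projections.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Preliminaries

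### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$. Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. All projectors are orthogonal. We put $\operatorname{clip}(x)=x/\max\{1,\|x\|\}$, which does not increase the distance to any point of the unit ball. We write $L=\ln(eT)$, and $c$ denotes a positive absolute constant.

### 2.2 Graph

There are $n$ agents on a connected undirected graph. Let $\tau$ be its diameter, with $\tau=1$ if $n=1$. At the end of each round, neighbours exchange messages of arbitrary size.

### 2.3 Regret

In round $t$, agent $i$ chooses $x_i(t)$ in a set $\mathcal M\subset\mathbb R^d$ and has local loss $f_{t,i}$. With $f_t=\frac1n\sum_i f_{t,i}$, the regret is

$$R_T=\max_i\ \mathbb E\sum_{t=1}^T f_t(x_i(t))-\min_{u\in\mathcal M}\sum_{t=1}^T f_t(u).$$

### 2.4 Definitions

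**Definition 1:** A function $f$ is $\alpha$-exp-concave on $\mathcal M$ if $e^{-\alpha f}$ is concave there.

Suppose also that $\|\nabla f\|\le G$ and that $\mathcal M$ is convex with diameter at most $D$. Put $\gamma=\frac12\min\{\alpha,1/(4GD)\}$. By [5, Lemma 3], for $x,u\in\mathcal M$,

$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac\gamma2\langle\nabla f(x),x-u\rangle^2.\tag{1}$$

**Definition 2:** An *$(r,\Lambda)$-stream* is a random sequence $g_1,\dots,g_T$ with $\|g_t\|\le G$ such that, for some non-random projector $P$ of rank $r$,

$$\sum_t\|(I-P)g_t\|^2\le\Lambda\quad\text{almost surely}.$$

A *sampler* reads some coordinates of $g_t$ in round $t$ and returns a reconstruction $\tilde g_t$ and an estimate $\hat g_t$. The vector $g_t$ may depend on earlier rounds, but not on the random choices of round $t$. Let $\mathbb E_t$ denote expectation given $g_t$ and the earlier rounds. The sampler has *quality* $(m,\mathcal E)$ if, on every $(r,\Lambda)$-stream, $\|\tilde g_t\|\le G$ and

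$$\mathbb E_t\hat g_t=g_t,\qquad \mathbb E_t\|\hat g_t-g_t\|^2\le m\,\mathbb E_t\|\tilde g_t-g_t\|^2,\qquad \mathbb E\sum_t\|\tilde g_t-g_t\|^2\le\mathcal E.\tag{2}$$

## 3 Problem description and algorithm design

After choosing $x_i(t)$, agent $i$ may compute at most $k\le d$ partial derivatives of $f_{t,i}$ at one point of $\mathcal M$. The lower bounds allow any point, and allow each index to depend on the values already seen. Our algorithm uses the point $x_i(t)$ and selects the whole block before seeing any of its values.

Each agent keeps a matrix $W$ with $0\preceq W\preceq I$ and $\operatorname{tr}W=r$. It is a fractional guess of the agent's subspace, as in online principal component analysis [16]. Some coordinates are used to fit the gradient to this guess. The others correct the fit without bias, in the manner of [17]. We describe two samplers for $G=1$; the general case follows by scaling.

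**Sampler A** (for $k\ge24r$). Let $\sigma(y)=1/(1+e^{-y})$, $K=k-4r$, $\eta=k/(72d)$ and $Y_1=0$. In round $t$, with $g=g_t$:

1. Set $W=\sigma(Y_t-\nu I)$, where $\nu$ is chosen so that $\operatorname{tr}W=r$. Draw a rank-$r$ projector $Q$ with mean $W$.
2. Fit $g$ in the range of $Q$ from at most $4r$ coordinates, by Lemma 1(i). Call the fit $\bar g$, and set $\tilde g=\operatorname{clip}(\bar g)$.
3. Draw $J_1,\dots,J_K$ independently from $\pi_j=W_{jj}/(2r)+1/(2d)$, and set
$$\hat g=\tilde g+\frac1K\sum_{l=1}^K\frac{g_{J_l}-\tilde g_{J_l}}{\pi_{J_l}}\,\mathbf e_{J_l}.$$
4. Update
$$Y_{t+1}=Y_t+\frac{\eta\,\hat g\hat g^\top}{1+\eta\,\hat g^\top(I-W)\hat g}.\tag{3}$$

To draw $Q$, lay the eigenvalues of $W$ end to end as intervals of $[0,r)$. Draw $\upsilon$ uniformly from $[0,1)$, and keep the eigenvectors whose intervals contain one of $\upsilon,\upsilon+1,\dots,\upsilon+r-1$.

**Sampler B** (for $k\ge r+1$). Let $\kappa=4d^2$ and $W_1=(r/d)I$. In round $t$, let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W=W_t$. Call the round *settled* if $w_{r+1}\le1/(8\kappa^4)$.

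1. Let $Q$ project onto the top $r$ eigenvectors in a settled round, and onto the top $r-1$ otherwise. Compute $\bar g$ by Lemma 1(ii), and set $\tilde g=\operatorname{clip}(\bar g)$.
2. Draw a uniform index $J$ and set $\hat g=\tilde g+d(g_J-\tilde g_J)\mathbf e_J$. In an unsettled round, form an independent copy $\hat g'$ from a second index.
3. With $\hat v=(I-Q)\hat g$, set
$$M_t=\begin{cases}\hat v\,(\hat g+\kappa^2\hat v)^\top&\text{in a settled round},\\ (I-W)\,\hat g\,\hat g'^\top&\text{otherwise}.\end{cases}$$
4. Let $W_{t+1}$ be the Frobenius projection of $W_t+M_t/(4\kappa^{14})$ onto the symmetric matrices with $0\preceq W\preceq I$ and $\operatorname{tr}W=r$.

Both kinds of round read at most $r+1$ coordinates.

The decisions come from two interleaved Newton iterations [5]. Interleaving is a standard way to absorb delay [18].

**Algorithm 1: Distributed block-coordinate Newton step**

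*Input:* a sampler, parameters $\beta,\lambda>0$, and common points $x_1=x_2\in\mathcal M$. Set $A_{-1}=A_0=\lambda I$. Divide time into epochs $\mathcal T_1,\mathcal T_2,\dots$ of $\tau$ rounds; the last may be shorter.

1. *Sampling step.* In each round $t\in\mathcal T_s$, every agent $i$ plays $x_s$. It applies its own sampler, with independent randomness, to $g_{t,i}=\nabla f_{t,i}(x_s)$.
2. *Aggregating step.* The outputs are relayed through the graph. By the end of epoch $s+1$, every agent knows
$$h_s=\frac1n\sum_i\sum_{t\in\mathcal T_s}\hat g_{t,i},\qquad A_s=A_{s-2}+\frac\beta n\sum_i\sum_{t\in\mathcal T_s}\tilde g_{t,i}\tilde g_{t,i}^\top.$$
3. *Newton step.* Every agent computes $x_{s+2}=\arg\min_{x\in\mathcal M}\|x-x_s+A_s^{-1}h_s\|_{A_s}$.

## 4 Assumptions and results

**Assumption 1:** The set $\mathcal M$ is compact and convex, with diameter at most $D$. The losses are fixed in advance, differentiable near $\mathcal M$, and convex on $\mathcal M$, where their gradients have norm at most $G$.

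**Assumption 2:** Each local loss is $\alpha$-exp-concave on $\mathcal M$.

**Assumption 3:** We have $1\le r<d$. For each agent $i$ there is a projector $P_i$ of rank $r$ such that
$$\sum_{t=1}^T\max_{x\in\mathcal M}\|(I-P_i)\nabla f_{t,i}(x)\|^2\le\Lambda.$$

The agents know the numerical parameters but not the projectors. For losses $\phi(\langle a,x\rangle)$ with $|\phi'|\le1$, one can take $\Lambda$ to be the largest squared Frobenius distance from an agent's data matrix to the matrices of rank at most $r$.

**Theorem 1:** Let $1\le r<d$.

(i) If $24r\le k\le d$, Sampler A reads at most $k$ coordinates per round and has quality
$$m=\frac{3d}{k},\qquad \mathcal E=20\Lambda+1440\,G^2\,\frac{dr}{k}\ln\frac{ed}{r}.$$

(ii) Sampler B reads at most $r+1$ coordinates per round and has quality
$$m=d,\qquad \mathcal E=(2d)^{54}(\Lambda+G^2).$$

Neither sampler needs to know $\Lambda$ or $T$. Part (ii) serves to locate the threshold, and its exponent is not optimised.

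**Theorem 2:** Suppose that Assumptions 1–3 hold, and take either sampler with $(m,\mathcal E)$ as in Theorem 1. Set
$$\beta=\min\Big\{\frac\gamma2,\ \frac1D\sqrt{\frac{\tau rL}{\mathcal E}}\Big\},\qquad\lambda=\frac1D\sqrt{\Big(\frac mn+\tau rL\Big)\mathcal E}.$$
Then Algorithm 1 satisfies
$$R_T\le\frac{6\tau rL}{\gamma}+21D\sqrt{\Big(\frac mn+\tau rL\Big)\mathcal E}.\tag{4}$$
In particular, if $k\ge r+1$, $\Lambda=o(\ln T)$ and the other parameters are fixed, then $R_T\le(6+o(1))\,\tau r\gamma^{-1}\ln T$.

**Corollary 1:** Suppose that Assumptions 1 and 3 hold, and take either sampler. There is an algorithm with
$$R_T=O\big(GD\sqrt{\tau T}+D\sqrt{m\mathcal E/n}\big).$$
There is also a Frank-Wolfe algorithm that accesses $\mathcal M$ through one linear optimisation per agent and round, and whose bound has the additional term $O(GDT^{3/4})$.

Thus, for bounded $\Lambda$, coordinate sampling adds a term independent of $T$ to the full-gradient rates. For a single agent, the $T^{3/4}$ term cannot be improved in general without dependence on the dimension [19, 20].

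For the lower bounds, a *least-squares instance* has $\mathcal M$ inside the unit ball and local losses $\frac12(\langle a,x\rangle-b)^2$ with $\|a\|\le1$ and $|b|\le2$. It satisfies Assumptions 1 and 2 with $D=2$, $G=3$ and $\alpha=1/9$.

**Theorem 3:** For every $1\le r<d$ there is a half-ball $\mathcal M\subset\mathbb R^d$ with the following properties on every network.

(i) For every randomised algorithm with $k\le r$, some least-squares instance satisfying Assumption 3 with $\Lambda=0$ gives
$$R_T\ge\frac1{3000}\sqrt{\frac{T}{nr^3}}.\tag{5}$$

(ii) Suppose instead that each partial derivative is revealed independently with a fixed probability at most $p$. Then the same conclusion holds with $T$ on the right of (5) replaced by $\min\{T,\lfloor p^{-(r+1)}/(36n)\rfloor\}$.

**Theorem 4:** Let $\mathcal M$ be the unit ball. On every network and for every randomised algorithm, the worst-case regret over least-squares instances satisfying Assumption 3 obeys the following bounds.

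(i) If $\Lambda+dr/k\le\min\{T,d^3/(nk)\}$, then
$$R_T\ge c\sqrt{\frac{d}{nk}\Big(\Lambda+\frac{dr}{k}\Big)}.$$

(ii) If $T\ge\tau r$, then $R_T\ge c\,\tau r\ln\big(1+T/(\tau r^2)\big)$, even with full gradients.

Fix $G,D,\alpha$ at the least-squares values. Part (ii) shows that the leading coefficient in Theorem 2 is optimal up to an absolute constant. If $k\ge24r$ and $d\ge nk\tau rL$, then (4) matches part (i), throughout its range, up to a factor $O(\sqrt{\ln(ed/r)})$.

## 5 Performance analysis

We begin with two known fitting procedures and include their proofs. The first is a randomised form [21, 22] of the barrier method of Batson, Spielman and Srivastava [23]. The second is locally maximal volume interpolation [24].

**Lemma 1:** Let $Q$ be a projector of rank $q$. There are rules that select coordinates without looking at $g\in\mathbb R^d$ and compute from them a vector $\bar g$ such that

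(i) $\mathbb E\|\bar g-g\|^2\le5\|(I-Q)g\|^2$, using at most $4q$ coordinates;

(ii) $\|\bar g-g\|\le3d\,\|(I-Q)g\|$, deterministically, using $q$ coordinates.

*Proof:* For $q=0$ take $\bar g=0$. Otherwise write $Q=UU^\top$, where $U$ has orthonormal columns and rows $u_j^\top$. Write $g=Uz^*+v$ with $v=(I-Q)g$.

(i) Start with $B=qI$ and weights $\omega_j=0$. We repeat the following step $4q$ times, maintaining $B\succ0$ and $\operatorname{tr}B^{-1}=1$. These properties imply $B\succeq I$. Put
$$C=B-\tfrac12I\succ0,\qquad \Delta=\operatorname{tr}C^{-1}-1>0,\qquad \rho_j=\max\{0,\ u_j^\top(C^{-2}/\Delta-C^{-1})u_j\}.$$
Since $C^{-1}-B^{-1}=\frac12B^{-1}C^{-1}$, we have $\operatorname{tr}B^{-1}C^{-1}=2\Delta$. Cauchy–Schwarz and $\operatorname{tr}B^{-1}=1$ give $\operatorname{tr}B^{-1}C^{-2}\ge4\Delta^2$. Hence
$$\operatorname{tr}C^{-2}=\operatorname{tr}B^{-1}C^{-1}+\tfrac12\operatorname{tr}B^{-1}C^{-2}\ge2\Delta(1+\Delta).$$
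As $\sum_ju_ju_j^\top=I$, it follows that $\sum_j\rho_j\ge1$.

Draw $j$ with probability proportional to $\rho_j$. Add $1/\rho_j$ to $\omega_j$ and replace $B$ by $C+u_ju_j^\top/\rho_j$. By the Sherman–Morrison formula, the trace of the new inverse is $\operatorname{tr}C^{-1}-\Delta=1$.

Each weight grows by at most $1$ per step in expectation. At the end, therefore,
$$\mathbb E\omega_j\le4q,\qquad \sum_j\omega_ju_ju_j^\top=B-qI+2qI\succeq qI.$$
Let $\hat z$ minimise $\sum_j\omega_j(g_j-u_j^\top z)^2$, and put $\bar g=U\hat z$. A least-squares fit is a contraction in the weighted seminorm, so
$$q\|\hat z-z^*\|^2\le\sum_j\omega_j\big(u_j^\top(\hat z-z^*)\big)^2\le\sum_j\omega_jv_j^2.$$
The claim follows from $\|\bar g-g\|^2=\|\hat z-z^*\|^2+\|v\|^2$.

(ii) Choose $q$ rows $S$ such that $U_S$ is invertible and no exchange of one row more than doubles $|\det U_S|$. By Cramer's rule, the entries of $UU_S^{-1}$ are at most $2$ in absolute value. For $\bar g=UU_S^{-1}g_S$, we get
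$$\|\bar g-g\|=\|UU_S^{-1}v_S-v\|\le(2\sqrt{dq}+1)\|v\|\le3d\|v\|.\qquad\square$$

Next we consider the potential
$$\Phi(Y)=\min_{\nu\in\mathbb R}\big\{\operatorname{tr}\ln(I+e^{Y-\nu I})+r\nu\big\}.$$
The minimiser is the $\nu$ used by Sampler A. Since $\ln(1+e^y)\ge\max\{y,0\}$, and since we may test $\nu=\ln(d/r)$ at $Y=0$,
$$\Phi(Y)\ge\langle P,Y\rangle\ \text{ for every rank-}r\text{ projector }P,\qquad\Phi(0)\le r\ln(ed/r).\tag{6}$$
The denominator in (3) makes the following inequality hold with no second-order term, however large $\hat g$ is.

**Lemma 2:** The update (3) satisfies $\Phi(Y_{t+1})-\Phi(Y_t)\le\eta\,\hat g^\top W\hat g$.

*Proof:* Put $\chi=\eta\,\hat g^\top(I-W)\hat g$ and $z=\sqrt{\eta/(1+\chi)}\,\hat g$, so that $Y_{t+1}=Y_t+zz^\top$. Let $\nu$ be the minimiser for $Y_t$, and define
$$X_s=Y_t-\nu I+szz^\top,\qquad\psi(s)=z^\top\sigma(X_s)z.$$
The derivative of $\operatorname{tr}\ln(I+e^{X_s})$ is $\psi(s)$. Testing the same $\nu$ at $Y_{t+1}$ gives $\Phi(Y_{t+1})-\Phi(Y_t)\le\int_0^1\psi(s)\,ds$.

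Work in an eigenbasis of $X_s$, with eigenvalues $y_j$ and $\sigma_j=\sigma(y_j)$. The Daleckii–Krein formula [25, Chapter V] gives
$$\psi'(s)=\sum_{j,l}z_j^2z_l^2\,\frac{\sigma_j-\sigma_l}{y_j-y_l},$$
where the quotient means $\sigma'(y_j)$ if $y_j=y_l$. The numbers $\sigma_j(1-\sigma_l)$ and $\sigma_l(1-\sigma_j)$ have difference $\sigma_j-\sigma_l$ and ratio $e^{y_j-y_l}$. The quotient is thus their logarithmic mean, which lies between $0$ and their arithmetic mean. Hence
$$0\le\psi'\le\psi\,(\|z\|^2-\psi).$$
Since $\psi$ is non-decreasing, $\|z\|^2-\psi(s)\le z^\top(I-W)z=\chi/(1+\chi)\le\ln(1+\chi)$. For $s\in[0,1]$ we conclude that $\psi(s)\le(1+\chi)\psi(0)=\eta\,\hat g^\top W\hat g$. $\square$

**Proof of Theorem 1:** Scale so that $G=1$. Let $P$ be the projector of the stream. Write $\delta_t=\|(I-P)g_t\|$ and $\zeta=\hat g-g$. In both samplers, $\zeta$ has mean zero given $g$, $\tilde g$ and the past.

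(i) Put $\ell_t=g^\top(I-W)g$. Since $\mathbb E_tQ=W$, Lemma 1(i) gives
$$\mathbb E_t\|\tilde g-g\|^2\le5\ell_t.\tag{7}$$
For $H\in\{I,W\}$, independence of the indices gives
$$\mathbb E_t[\zeta^\top H\zeta\mid\tilde g]\le\frac1K\sum_j\frac{H_{jj}}{\pi_j}(g_j-\tilde g_j)^2.$$
We have $K\ge5k/6$ and $K\ge20r$. Taking $H=I$ proves the variance bound in (2), because $2d/K\le m$. With (7), the two choices of $H$ give
$$\mathbb E_t\|\zeta\|^2\le5m\ell_t,\qquad\mathbb E_t\,\zeta^\top W\zeta\le\frac{2r}{K}\cdot5\ell_t\le\frac{\ell_t}2.$$
Lemma 2 therefore yields
$$\mathbb E_t[\Phi(Y_{t+1})-\Phi(Y_t)]\le\eta\,(g^\top Wg+\ell_t/2)=\eta\,(\|g\|^2-\ell_t/2).\tag{8}$$

Let $\chi$ be as in Lemma 2. Since $\eta=1/(24m)$ and $m\ge1$, we have $\mathbb E_t\chi\le\eta(1+5m)\ell_t\le\ell_t/4$. The function $(x,y)\mapsto\|x\|^2/y$ is jointly convex for $y>0$. Using Jensen's inequality and $\|Pg\|\le1$,
$$\mathbb E_t\langle P,Y_{t+1}-Y_t\rangle=\eta\,\mathbb E_t\frac{\|P\hat g\|^2}{1+\chi}\ge\frac{\eta\|Pg\|^2}{1+\ell_t/4}\ge\eta\,(\|g\|^2-\delta_t^2-\ell_t/4).\tag{9}$$
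Subtract (8) from (9), sum over $t$, and use (6):
$$\eta\,\mathbb E\sum_t(\ell_t/4-\delta_t^2)\le r\ln(ed/r).$$
Thus $\mathbb E\sum_t\ell_t\le4\Lambda+288(dr/k)\ln(ed/r)$, and (7) completes part (i).

(ii) The variance bound with $m=d$ is immediate. Let $v=(I-Q)g$. Lemma 1(ii) gives $\|\tilde g-g\|\le3d\|v\|$, and $\|\zeta\|\le d\|\tilde g-g\|$ always. Consequently
$$\|\zeta\|\le(\kappa-1)\|v\|,\qquad\|\hat v\|\le\kappa\|v\|,\qquad\|\hat g\|\le\kappa.\tag{10}$$
Now define $\ell_t=\|v\|^2$ in a settled round and $\ell_t=\|(I-W)g\|^2$ otherwise. We claim that
$$\mathbb E_t\langle P-W,M_t\rangle\ge\ell_t/4-\delta_t^2,\qquad\|M_t\|_F\le\kappa^7\sqrt{\ell_t},\qquad\|v\|\le\kappa^5\sqrt{\ell_t}.\tag{11}$$

*Settled rounds.* We have $\mathbb E_t\hat v=v$ and $v^\top g=\ell_t$. Completing a square and using (10),
$$\mathbb E_t\langle P,M_t\rangle=v^\top Pg+\mathbb E_t\big[\langle P\hat v,\zeta\rangle+\kappa^2\|P\hat v\|^2\big]\ge v^\top Pg-\frac{\mathbb E_t\|\zeta\|^2}{4\kappa^2}\ge\frac34\ell_t-\delta_t\sqrt{\ell_t}.$$
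Since $W$ commutes with $Q$,
$$\langle W,M_t\rangle=(1+\kappa^2)\,\hat v^\top W\hat v\le2\kappa^4w_{r+1}\ell_t\le\ell_t/4.$$
The first claim follows from $\delta_t\sqrt{\ell_t}\le\ell_t/4+\delta_t^2$. By (10), $\|M_t\|_F\le2\kappa^4\sqrt{\ell_t}$, which gives the second. The third is trivial.

*Unsettled rounds.* The trace condition gives $rw_r+w_{r+1}\le r$. Hence $1-w_r\ge1/(8r\kappa^4)\ge\kappa^{-5}$, which proves the third claim. By (10), $\|(I-W)\hat g\|\le\kappa^6\sqrt{\ell_t}$ and $\|\hat g'\|\le\kappa$, which proves the second. Here $\tilde g$ is determined by $g$ and the past, so $\hat g$ and $\hat g'$ are conditionally independent. Therefore
$$\mathbb E_t\langle P-W,M_t\rangle=g^\top(I-W)(P-W)g\ge\ell_t-\delta_t\sqrt{\ell_t},$$
which proves the first.

Projection is non-expansive and $\|P-W_1\|_F^2\le r$. Telescoping $\|P-W_t\|_F^2$ with step size $1/(4\kappa^{14})$ gives
$$\sum_t\langle P-W_t,M_t\rangle\le2r\kappa^{14}+\frac1{8\kappa^{14}}\sum_t\|M_t\|_F^2.$$
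With (11), this yields $\mathbb E\sum_t\ell_t\le8\Lambda+16r\kappa^{14}$. Finally, $\|\tilde g_t-g_t\|^2\le9d^2\kappa^{10}\ell_t\le3\kappa^{11}\ell_t$. The expected total error is at most $\kappa^{27}(\Lambda+1)=(2d)^{54}(\Lambda+1)$. $\square$

**Proof of Theorem 2:** By Assumption 3, each agent's gradients form an $(r,\Lambda)$-stream. Both samplers have $\mathcal E\ge\max\{\Lambda,G^2\}$. Fix $u\in\mathcal M$ and a parity of epochs. All sums below run over epochs of that parity.

The Newton step gives
$$2\langle h_s,x_s-u\rangle\le\|x_s-u\|_{A_s}^2-\|x_{s+2}-u\|_{A_s}^2+\|h_s\|_{A_s^{-1}}^2.$$
Summing,
$$\sum_s\langle h_s,x_s-u\rangle\le\frac{\lambda D^2}2+\frac\beta{2n}\sum_{s,i}\sum_{t\in\mathcal T_s}\langle\tilde g_{t,i},x_s-u\rangle^2+\frac12\sum_s\|h_s\|_{A_s^{-1}}^2.$$
We have $\langle\tilde g,x_s-u\rangle^2\le2\langle g,x_s-u\rangle^2+2D^2\|\tilde g-g\|^2$. Since $\beta\le\gamma/2$, the negative term in (1) absorbs the first part. By unbiasedness, the expected regret $R'$ on these epochs satisfies
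$$R'\le\frac{\lambda D^2}2+\beta D^2\mathcal E+\frac12\,\mathbb E\sum_s\|h_s\|_{A_s^{-1}}^2.\tag{12}$$

Define $\bar h_s$ and $\tilde h_s$ like $h_s$, with $g$ and $\tilde g$ in place of $\hat g$. The errors $\hat g_{t,i}-g_{t,i}$ are uncorrelated across rounds and agents. This and Cauchy–Schwarz give, respectively,
$$\mathbb E\sum_s\|h_s-\bar h_s\|^2\le\frac{m\mathcal E}n,\qquad\mathbb E\sum_s\|\bar h_s-\tilde h_s\|^2\le\tau\mathcal E.\tag{13}$$

Write $A_s=\frac1n\sum_iA_{s,i}$, where $A_{s,i}=A_{s-2,i}+\beta\sum_{t\in\mathcal T_s}\tilde g_{t,i}\tilde g_{t,i}^\top$ starts from $\lambda I$. The map $(h,A)\mapsto h^\top A^{-1}h$ is jointly convex, and $\ln\det$ is concave. Hence
$$\|\tilde h_s\|_{A_s^{-1}}^2\le\frac\tau n\sum_i\sum_{t\in\mathcal T_s}\|\tilde g_{t,i}\|_{A_{s,i}^{-1}}^2\le\frac\tau{n\beta}\sum_i\ln\frac{\det A_{s,i}}{\det A_{s-2,i}}.\tag{14}$$
This step is the reason that only the local ranks matter. Hadamard's inequality in a basis adapted to $P_i$ gives
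$$\ln\det(A_{s,i}/\lambda)\le r\ln\Big(1+\frac{\beta G^2T}{\lambda}\Big)+\frac\beta\lambda\sum_t\|(I-P_i)\tilde g_{t,i}\|^2.$$
The first term is at most $rL$, because $\beta/\lambda\le1/\mathcal E\le1/G^2$. The last sum has expectation at most $2\Lambda+2\mathcal E\le4\mathcal E$. Combining this with (13), (14) and $A_s\succeq\lambda I$,
$$\mathbb E\sum_s\|h_s\|_{A_s^{-1}}^2\le3\Big[\frac{\tau rL}\beta+\frac{(5\tau+m/n)\mathcal E}\lambda\Big].$$

Put $S=\lambda D^2$. The parameter choices give
$$\beta D^2\mathcal E\le S,\qquad \frac{\tau rL}\beta\le\frac{2\tau rL}\gamma+S,\qquad\frac{(5\tau+m/n)\mathcal E}\lambda\le5S.$$
So (12) yields $R'\le3\tau rL/\gamma+21S/2$. Adding the two parities proves (4). $\square$

**Proof of Corollary 1:** Use epochs of length $B\ge\tau$ in three interleaved classes. Put $V=2G^2BT+2m\mathcal E/n$, so that $\mathbb E\sum_s\|h_s\|^2\le V$. Fix a common point $x_0\in\mathcal M$. Let $y_s$ be the Euclidean projection onto $\mathcal M$ of
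$$z_s=x_0-\frac{D}{\sqrt V}\sum h_{s'},$$
where the sum is over the earlier epochs of the same class. The standard dual averaging bound [26, Chapter 7] gives, in each class,
$$\mathbb E\sum_s\langle h_s,y_s-u\rangle\le\frac{D\sqrt V}2+\frac D{2\sqrt V}\,\mathbb E\sum_s\|h_s\|^2\le D\sqrt V.$$
Playing $y_s$ with $B=\tau$ proves the first statement, by convexity and unbiasedness.

For the second, all agents know $z_s$ one epoch in advance. During that epoch they run $B$ Frank-Wolfe steps on $\frac12\|x-z_s\|^2$, starting from $x_0$ with common tie-breaking, and then play the output $x_s$. Its objective gap is at most $2D^2/(B+2)$ [27], so $\|x_s-y_s\|\le2D/\sqrt B$. Both points are determined before epoch $s$, and the true gradients have norm at most $G$. Hence $R_T\le3D\sqrt V+2GDT/\sqrt B$. Take $B=\max\{\tau,\lceil\sqrt T\rceil\}$. $\square$

In the lower bounds we draw the losses at random before play and bound the average regret. We may therefore fix the algorithm's own randomness. Except in Theorem 4(ii), we pool all observations. We also reveal the residual $y=\langle a,x\rangle-b$ at the query point $x$, and answer a query for the $j$th partial derivative $ya_j$ by revealing $a_j$. These changes only help the algorithm.

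**Proof of Theorem 3:** Let $\varphi(w)=2\sin^2(\pi w)$ on $[0,1]$, and zero elsewhere. This density has mean $1/2$, a Lipschitz square root, and $\int\varphi'^2/\varphi=4\pi^2$.

Put $\epsilon=1/(130\sqrt{r^3nT})$ and draw a uniform sign $\theta$. For each agent and round, draw $w_1,\dots,w_r,b$ independently from $\varphi$. With $S=\sum_lw_l$, set
$$a=\frac12\Big(\frac{w_1}{\sqrt r},\dots,\frac{w_r}{\sqrt r},\ (1+\theta\epsilon)\frac Sr,\ 0,\dots,0\Big).$$
Given $\theta$, these vectors lie in one $r$-dimensional subspace, and $\|a\|\le1$. Define
$$\bar a=\tfrac14(r^{-1/2},\dots,r^{-1/2},1,0,\dots,0),\qquad v=\tfrac1{\sqrt2}(-r^{-1/2},\dots,-r^{-1/2},1,0,\dots,0).$$
Let $\mathcal M=\{x:\|x\|\le1,\ \langle\bar a,x\rangle\le0\}$. It contains $\pm v$.

*The cost of not knowing $\theta$.* Up to a constant, the expected loss is
$$F_\theta(x)=\tfrac12\mathbb E\langle a,x\rangle^2-\tfrac12\langle\bar a,x\rangle-\tfrac{\theta\epsilon}8x_{r+1}.$$
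Since $|\langle a,v\rangle|\le\epsilon/\sqrt8$, every $x\in\mathcal M$ satisfies
$$F_\theta(x)-F_\theta(\theta v)\ge\frac\epsilon8\Big(\frac1{\sqrt2}-\frac\epsilon2-\theta x_{r+1}\Big).\tag{15}$$
We shall show that the laws of the whole transcript under $\theta=\pm1$ are within total variation distance $1/3$. Every decision then has $\mathbb E[\theta x_{r+1}]\le1/3$. By (15), the regret is at least $T\epsilon/22$, which implies (5).

*One missing coordinate hides $\theta$.* Replace $\theta\epsilon$ by a parameter $\vartheta\in[-\epsilon,\epsilon]$, and fix the query point $x$. For $l\le r+1$, let $p^l_\vartheta$ be the joint density of $y$ and the coordinates $a_j$ with $j\le r+1$, $j\ne l$. Derivatives in $\vartheta$ are taken with these observations held fixed.

If $l=r+1$, the density depends on $\vartheta$ only through $\varphi(b)$, where $b=\langle a,x\rangle-y$ and $|\partial_\vartheta b|\le1/2$.

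If $l\le r$, it depends on $\vartheta$ through $\varphi(w_l)\varphi(b)/(1+\vartheta)$, where
$$w_l=\frac{2ra_{r+1}}{1+\vartheta}-\sum_{j\ne l}w_j,\qquad b=\langle a,x\rangle-y.$$
On the support, $|\partial_\vartheta w_l|\le2r$ and $|\partial_\vartheta b|\le r$.

In both cases, $\partial_\vartheta\ln p_\vartheta^l$ has $L^2(p_\vartheta^l)$ norm at most $2\pi\cdot3r+2\le21r$. Integrating $\partial_\vartheta\sqrt{p^l_\vartheta}$ over $[-\epsilon,\epsilon]$ bounds the squared Hellinger distance:
$$\int\Big(\sqrt{p^l_\epsilon}-\sqrt{p^l_{-\epsilon}}\Big)^2\le441\,r^2\epsilon^2.\tag{16}$$

(i) If necessary, reveal more coordinates by a fixed rule, until exactly one of the first $r+1$ is unread. Given the past, the event that this index is $l$ is determined by $y$ and the other coordinates. On that event, the observation has density $p^l_\vartheta$. Summing (16) over $l$, the squared Hellinger distance for one agent and round is at most
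$$882\,r^3\epsilon^2\le\frac1{18nT}.$$

(ii) Use zero losses after the stated number of rounds, so that we may assume $nTp^{r+1}\le1/36$. The first $r+1$ coordinates are all revealed with probability at most $p^{r+1}$. For every other mask, (16) applies by data processing. The squared Hellinger distance is thus at most $2p^{r+1}+441r^2\epsilon^2\le1/(9nT)$.

In both cases, each of the $nT$ observations has conditional Hellinger affinity at least $1-1/(18nT)$. The transcripts then have affinity at least $1-1/18$. Their total variation distance is at most $\sqrt{2/18}=1/3$. $\square$

**Proof of Theorem 4:** (i) Put
$$q=\max\{r,\lfloor k\Lambda/d\rfloor\},\qquad N=nq,\qquad T_0=\Big\lfloor\frac{qd}{10^4k}\Big\rfloor+1.$$
The hypothesis gives $N\le d^2$ and $T_0\le T$.

Give each agent $q$ hidden vectors, all independent and uniform on $\{\pm d^{-1/2}\}^d$. In each of the first $T_0$ rounds, each agent's loss uses a uniformly chosen one of its vectors and a fresh label $b$ uniform on $[1,2]$. The index of the vector is revealed after the decision. Later losses are zero.

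Assumption 3 is immediate if $q=r$. If $q>r$, let the range of $P_i$ contain the first vector used by agent $i$. The remaining energy is at most $9(T_0-1)\le\Lambda$.

List the hidden vectors as $a^1,\dots,a^N$, with average $\bar a$. Up to a constant, the expected global loss in an active round is
$$F(x)=\frac1{2N}\sum_l\langle a^l,x\rangle^2-\frac32\langle\bar a,x\rangle.$$
Take $u=\operatorname{sign}(\bar a)/\sqrt d$. Let $\mu$ be the expected absolute value of the average of $N$ independent signs. The second and fourth moments give $1/\sqrt{3N}\le\mu\le1$. Each $\langle a^l,u\rangle$ is a sum of $d$ independent terms, with total mean $\mu$ and variance at most $1/d\le\sqrt3\mu$. Therefore
$$\mathbb EF(u)\le\tfrac12(\mu^2+\sqrt3\mu)-\tfrac32\mu\le-\mu/8.\tag{17}$$

Let $\mathcal H$ be the transcript before an active round. A revealed coordinate carries at most $\ln2$ nats about the hidden vectors. A residual carries at most $\ln3$ nats, since it lies in $[-3,0]$ and is conditionally uniform on an interval of length $1$. The mutual information between $\mathcal H$ and the hidden vectors thus satisfies
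$$\mathcal I\le2kn(T_0-1)\le2Nd/10^4.$$

The likelihood of $\mathcal H$ factorises over the hidden vectors, so they remain independent given $\mathcal H$. Their variances add both before and after conditioning, which gives the equality in
$$\mathbb E\big\|\mathbb E[\bar a\mid\mathcal H]\big\|^2=\frac1{N^2}\sum_l\mathbb E\big\|\mathbb E[a^l\mid\mathcal H]\big\|^2\le\frac{2\mathcal I}{dN^2}\le\frac4{10^4N}.$$
For the first inequality, apply Pinsker's inequality to each of the $Nd$ independent signs. Their individual mutual informations with $\mathcal H$ sum to at most $\mathcal I$.

Every decision $x$ in an active round therefore has $\mathbb EF(x)\ge-3/(100\sqrt N)\ge-\mu/16$. By (17), the regret is at least
$$T_0\mu/16\ge c\,(d/k)\sqrt{q/n}.$$
Since $q\ge(r+k\Lambda/d)/3$, part (i) follows.

(ii) We use the delay argument of [7, 8]. Let $h=\lceil\tau/2\rceil$. If $n\ge2$, one endpoint $i_0$ of a diameter has at least $n/2$ agents at distance at least $h$. Call these agents active. If $n=1$, the only agent is both $i_0$ and active.

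Draw $\theta_1,\dots,\theta_r$ independently with density $\sqrt r\,\varphi(\sqrt r\,\theta+1/2)$. This prior has Fisher information $4\pi^2r$, and $(\theta,0)\in\mathcal M$. Divide time into epochs of $h$ rounds. For $0\le s<\lfloor T/(hr)\rfloor$ and $1\le j\le r$, draw one sign $b$ with mean $\theta_j$. Give every active agent the loss $\frac12(x_j-b)^2$ throughout epoch $sr+j$. All other losses are zero, so Assumption 3 holds.

The label of an epoch cannot influence the decisions of $i_0$ during that epoch. Those decisions depend on at most $s$ labels for $\theta_j$, each with Fisher information at most $4/3$. The van Trees inequality [28] bounds the mean squared error below by the reciprocal of the total information in the data and the prior. Hence
$$\mathbb E(x_j-\theta_j)^2\ge\frac1{4\pi^2(s+r)}.$$
Each round contributes at least a quarter of this to the regret. Therefore
$$R_T\ge\frac{hr}{16\pi^2}\sum_{0\le s<\lfloor T/(hr)\rfloor}\frac1{s+r}\ge c\,\tau r\ln\Big(1+\frac T{\tau r^2}\Big).\qquad\square$$

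## 6 Conclusion

For bounded exp-concave problems whose local gradients have rank $r<d$, exactly $r+1$ partial derivatives per agent and round are needed to guarantee logarithmic regret on every convex constraint set. From that budget on, sampling leaves the leading order of the regret unchanged. Independent Bernoulli masks can incur regret exponential in $r$.

Three questions remain. The dependence on $d$ for $r<k<24r$ is not optimised. The bound (4) is not shown to be tight outside the ranges stated after Theorem 4. Finally, the samplers store $d\times d$ matrices, and we do not know whether their guarantees can be obtained with memory and arithmetic nearly linear in $d$.

## References

[1] Hazan, E., Kale, S.: 'Projection-free online learning'. ICML, 2012

[2] Zhang, W., Zhao, P., Zhu, W., et al.: 'Projection-free distributed online learning in networks'. ICML, 2017

[3] Li, J., Wu, Q., Zheng, R., Zhu, J., Ge, Q., Zhang, M.: 'Randomised block-coordinate Frank-Wolfe algorithm for distributed online learning over networks'. Cogn. Comput. Syst., 2020

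[4] Acharya, J., Canonne, C., Mayekar, P., Tyagi, H.: 'Information-constrained optimization: can adaptive processing of gradients help?'. NeurIPS, 2021

[5] Hazan, E., Agarwal, A., Kale, S.: 'Logarithmic regret algorithms for online convex optimization'. Mach. Learn., 2007, 69, pp. 169–192

[6] Luo, H., Agarwal, A., Cesa-Bianchi, N., Langford, J.: 'Efficient second order online learning by sketching'. NeurIPS, 2016

[7] Qiu, H., Zhang, M., Wan, Y.: 'Decentralized online exp-concave optimization'. arXiv:2610.25017, 2026

[8] Wan, Y., Wei, T., Xue, B., Song, M., Zhang, L.: 'Optimal and efficient algorithms for decentralized online convex optimization'. arXiv:2402.09173, 2024

[9] Agarwal, A., Dekel, O., Xiao, L.: 'Optimal algorithms for online convex optimization with multi-point bandit feedback'. COLT, 2010

[10] Saad, E.M., Blanchard, G.: 'Constant regret for sequence prediction with limited advice'. arXiv:2210.02256, 2022

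[11] Krishnamurthy, A., Singh, A.: 'Low-rank matrix and tensor completion via adaptive sampling'. NeurIPS, 2013

[12] Balcan, M.-F., Zhang, H.: 'Noise-tolerant life-long matrix completion via adaptive sampling'. NeurIPS, 2016

[13] Gonen, A., Rosenbaum, D., Eldar, Y., Shalev-Shwartz, S.: 'Subspace learning with partial information'. J. Mach. Learn. Res., 2016

[14] Pimentel-Alarcón, D., Boston, N., Nowak, R.: 'Deterministic conditions for subspace identifiability from incomplete sampling'. ISIT, 2015

[15] Bullins, B., Hazan, E., Koren, T.: 'The limits of learning with missing data'. NeurIPS, 2016

[16] Warmuth, M., Kuzmin, D.: 'Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension'. J. Mach. Learn. Res., 2008

[17] Hanzely, F., Mishchenko, K., Richtárik, P.: 'SEGA: variance reduction via gradient sketching'. NeurIPS, 2018

[18] Weinberger, M., Ordentlich, E.: 'On delayed prediction of individual sequences'. IEEE Trans. Inf. Theory, 2002

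[19] Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: 'An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles'. arXiv:2610.37845, 2026

[20] Aggarwal, V.: 'Sharp oracle-regret tradeoffs for projection-free online convex optimization'. arXiv:2610.00254, 2026

[21] Chen, X., Price, E.: 'Active regression via linear-sample sparsification'. COLT, 2019

[22] Chkifa, A., Dolbeault, M.: 'Randomized least-squares with minimal oversampling and interpolation in general spaces'. SIAM J. Numer. Anal., 2024

[23] Batson, J., Spielman, D., Srivastava, N.: 'Twice-Ramanujan sparsifiers'. SIAM J. Comput., 2012

[24] Gu, M., Eisenstat, S.: 'Efficient algorithms for computing a strong rank-revealing QR factorization'. SIAM J. Sci. Comput., 1996

[25] Bhatia, R.: 'Matrix analysis'. Springer, 1997

[26] Orabona, F.: 'A modern introduction to online learning'. arXiv:1912.13213, 2019

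[27] Jaggi, M.: 'Revisiting Frank-Wolfe: projection-free sparse convex optimization'. ICML, 2013

[28] Gill, R., Levit, B.: 'Applications of the van Trees inequality: a Bayesian Cramér-Rao bound'. Bernoulli, 1995
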